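\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks
\title{Sharp Sparsity Conditions for Testing Heteroskedasticity with Lasso Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lasso-based coefficient of variation test for heteroskedasticity with $n$ observations, $p$ covariates, and normal errors. Its null limit has been known for Gaussian covariates and $s_0=o(\sqrt n/(\log p)^2)$ nonzero coefficients. For Gaussian covariates, we obtain the exact null distribution with no condition on the coefficients or the covariance matrix, and we show that the limit survives cross-validation. For well-conditioned sub-Gaussian covariates, we prove the limit when $s_0=o(n^{3/4}/\log p)$, and without sparsity when the covariates are weakly dependent and the signal is bounded. Both statements follow from one condition on sparsity and dependence, which we show to be sharp. We also derive the local power of the test.
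\end{abstract}

\section{Introduction}
Tests of a constant error variance have a long history in regression analysis; see \citet{bp1979}, \citet{w1980}, and \citet{cw1983}. Their classical theory keeps the number of covariates $p$ small relative to the sample size $n$. When $p$ grows, residuals can behave quite differently from errors, as \citet{m1996} showed for the residual empirical process.

For large $p<n$, \citet{ly2019} introduced a test based on the coefficient of variation of squared OLS residuals under a Gaussian design. \citet{bpy2016} extended it to fixed designs and found that the correct centering depends on the design. To allow $p>n$, \citet{s2022} computed the same statistic $T$ from residuals of the Lasso \citep{t1996} and named the procedure LCVT. The main theorem of that paper gives $\sqrt n(T-2)\xrightarrow{d}N(0,24)$ under homoskedasticity. It assumes Gaussian errors and covariates, a deterministic tuning parameter, and $s_0=o(\sqrt n/(\log p)^2)$ nonzero coefficients.

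Several other studies deal with penalized residuals. \citet{cgl2015} expand the residual empirical process of the adaptive Lasso, and \citet{sb2018} calibrate functions of Lasso residuals by a parametric bootstrap. Both rely on sparsity. When $p$ is proportional to $n$, \citet{bs2022}, \citet{cmw2023}, and \citet{hs2023} approximate the law of one residual or the empirical law of all residuals, but they give no limit law for $T$ on the $n^{-1/2}$ scale. The recent results of \citet{l2026} and \citet{mp2026} concern the estimated coefficients. To our knowledge, the theorem of \citet{s2022} remains the best available result for LCVT. It leaves open how much sparsity the test needs and whether the covariates must be Gaussian.

This study answers both questions. For Gaussian covariates, an invariance argument removes sparsity altogether. Our main result concerns non-Gaussian covariates, for which that argument is unavailable. Let $\lambda$ be the tuning parameter, $s$ an effective sparsity, and $\ell$ an index of dependence among the covariates. We prove the null limit under
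\begin{equation}
\sqrt n\,s\min(s,\ell)\,\lambda^4\to0, \label{cond}
\end{equation}
and for every choice of sparsity and block size we give a design in which \eqref{cond} is also necessary. Table \ref{tab} lists the consequences. We also obtain the power against local alternatives.

\begin{table}[ht]
\centering
\caption{Conditions for the null limit when $p\ge n$. The last two rows assume a covariance spectrum bounded away from zero and infinity, and $\lambda$ equal to a large multiple of $\sqrt{\log p/n}$.}\label{tab}
\smallskip
\begin{tabular}{lll}\hline
Result & Covariates & Coefficients\\ \hline
\citet{s2022} & Gaussian & $s_0=o(\sqrt n/(\log p)^2)$\\
Theorem \ref{t1} & Gaussian & unrestricted\\
Corollary \ref{c1}(a) & sub-Gaussian & $s_0=o(n^{3/4}/\log p)$, sharp\\
Corollary \ref{c1}(b) & sub-Gaussian, $\ell\log p=o(\sqrt n)$ & bounded norm, or $s_0\le cn/\log p$\\ \hline
\end{tabular}
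\end{table}

Section 2 describes the model and the statistic. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the appendix.

\section{Model and Test Statistic}
We write $\|a\|$, $\|a\|_1$, and $\|a\|_\infty$ for the usual vector norms, and $a_J$ for the restriction of $a$ to an index set $J$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. Put $\bar p=\max(p,n)$. All model parameters may depend on $n$.

The observations satisfy
\[
Y_i=X_i^T\beta_0+\epsilon_i,\qquad i=1,\ldots,n,
\]
or $Y=X\beta_0+\epsilon$ in matrix form. The vector $\beta_0\in\mathbb R^p$ has $s_0$ nonzero entries, and $\Var(\epsilon_i\mid X_i)=\sigma(X_i)^2$. Let $\sigma_0^2=E\sigma(X_1)^2>0$. The null hypothesis is $H_0:\sigma(\cdot)=\sigma_0$.

For $\lambda>0$, the Lasso is
\[
\hat\beta\in\argmin_\beta\ \frac1n\|Y-X\beta\|^2+2\lambda\|\beta\|_1 .
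\]
If there are several minimizers, we take the one of least Euclidean norm. The residual vector $\hat\epsilon=Y-X\hat\beta$ does not depend on this choice. With $\hat\sigma^2=\|\hat\epsilon\|^2/n$, the statistic of \citet{s2022} is
\[
T=\frac1{n\hat\sigma^4}\sum_{i=1}^n(\hat\epsilon_i^2-\hat\sigma^2)^2=\frac{n\sum_i\hat\epsilon_i^4}{\|\hat\epsilon\|^4}-1 .
\]
LCVT rejects $H_0$ for large $T$, using the approximation
\begin{equation}
\sqrt n(T-2)\xrightarrow{d}N(0,24). \label{clt}
\end{equation}

Outside the very sparse regime, $\hat\epsilon$ need not be close to $\epsilon$. We compare it instead with the residuals of the population Lasso:
\[
\beta_\lambda=\argmin_\beta\ E(Y_1-X_1^T\beta)^2+2\lambda\|\beta\|_1,\qquad e_i=Y_i-X_i^T\beta_\lambda .
\]
Let $\tau^2=Ee_1^2$ and $H(t)=t^4-6t^2+3$. Then $\kappa_n=EH(e_1/\tau)$ is the excess kurtosis of $e_1$. We measure sparsity by
\[
s=1+\sum_{j=1}^p\min(1,\beta_{0j}^2/\lambda^2)\le1+\min(s_0,\|\beta_0\|^2/\lambda^2).
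\]

\section{Theoretical Results}
We keep the error assumption of \citet{s2022}.

\begin{as}\label{a1}
We have $\epsilon_i=\sigma(X_i)\xi_i$, where $\xi=(\xi_1,\ldots,\xi_n)^T\sim N(0,I_n)$ is independent of $X$.
\end{as}

Some restriction of this kind is unavoidable, because the constants in \eqref{clt} come from normal moments. We begin with Gaussian covariates.

\begin{as}\label{a2}
The $X_i$ are i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix.
\end{as}

By the Gram matrix of a set $I$ of observations, we mean $\sum_{i\in I}(X_i^T,Y_i)^T(X_i^T,Y_i)$.

\begin{thm}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a2} and $H_0$ hold. Let $p$ and $\beta_0$ be arbitrary.

(a) Let $\lambda>0$ be a constant or any measurable function of the Gram matrix of the sample. Then, for every $n$, $T$ has the same distribution as $T_0=n\sum_i\xi_i^4/\|\xi\|^4-1$. In particular, \eqref{clt} holds.

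(b) Let $\lambda_1,\ldots,\lambda_L$ be as in (a). Divide the sample, independently of the data, into $K$ folds of size at least $n/(2K)$. Let $\lambda$ be chosen from these candidates by any measurable function of the Gram matrices of the folds. If $K\log(2KL)=o(\sqrt n)$, then \eqref{clt} holds.
\end{thm}

Part (a) contains the theorem of \citet{s2022}. It rests on rotational invariance, which \citet{ly2019} used for OLS. Part (b) covers $K$-fold cross-validation with the minimum rule or the one standard error rule. These results agree with the accurate sizes that \citet{s2022} observed in simulations with dense coefficients.

We now drop normality of the covariates. Fix a constant $C_0\ge2$.

\begin{as}\label{a3}
We have $C_0^{-1}\le\sigma(\cdot)\le C_0$ and $X_i=\Gamma Z_i$, where the singular values of $\Gamma\in\mathbb R^{p\times p}$ lie in $[C_0^{-1},C_0]$. The $Z_i$ are i.i.d.\ with mean zero and identity covariance, and $E\exp(u^TZ_i)\le\exp(C_0^2\|u\|^2/2)$ for all $u$.
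\end{as}

Write $\Sigma=\Gamma\Gamma^T$. Let $J_1,\ldots,J_m$ be any partition of $\{1,\ldots,p\}$ for which the subvectors $(Z_1)_{J_k}$ are independent. This is no restriction, because $m=1$ is allowed. Define the dependence index
\[
\ell=\max_{k\le m}\ \max_{\|y\|_\infty\le1}\|(\Gamma^{-1}y)_{J_k}\|^2 .
\]
If $\Gamma=I$, then $\ell$ is the largest block size. If the coordinates of $X_i$ follow a first-order autoregression with independent innovations and $\Sigma_{jk}=\phi^{|j-k|}$, then $\ell=(1+|\phi|)/(1-|\phi|)$. The innovations may be skewed or discrete.

\begin{as}\label{a4}
The tuning parameter is deterministic, $s\lambda^2\le C_0$, and $\lambda\ge A\sqrt{\log\bar p/n}$, where $A\ge1$ is a sufficiently large constant depending only on $C_0$.
\end{as}

This assumption allows dense coefficients, and it does not make the Lasso consistent. We need neither a beta-min condition nor an irrepresentable condition.

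\begin{thm}\label{t2}
Suppose that Assumptions \ref{a1}, \ref{a3}, and \ref{a4} and $H_0$ hold. Put $b_n=s\min(s,\ell)\lambda^4$. Then $\kappa_n=O(b_n)$ and
\begin{equation}
T-2=\frac1n\sum_{i=1}^nH(e_i/\tau)+o_p(n^{-1/2}+b_n). \label{exp}
\end{equation}
If $\sqrt n\,b_n=O(1)$, then $\sqrt n(T-2-\kappa_n)\xrightarrow{d}N(0,24)$. In particular, \eqref{cond} implies \eqref{clt}.
\end{thm}

\begin{cor}\label{c1}
Suppose that Assumptions \ref{a1} and \ref{a3} and $H_0$ hold, and let $\lambda=A'\sqrt{\log\bar p/n}$ for a constant $A'\ge A$. Then \eqref{clt} holds in each of the following cases.

(a) $(s_0+1)\log\bar p=o(n^{3/4})$.

(b) $\ell\log\bar p=o(\sqrt n)$, and either $\|\beta_0\|^2\le C_0-1$ or $s_0\log\bar p\le n/A'^2$.
\end{cor}

The next theorem shows that \eqref{cond} cannot be weakened, even by a logarithmic factor.

\begin{thm}\label{t3}
Take integers $1\le s_0,\ell\le p$, and cut $\{1,\ldots,p\}$ into consecutive blocks $J_k$ of size $\ell$, the last possibly shorter. Let $(X_i)_{J_k}=\sqrt{\omega_{ik}}\,G_{ik}$, where the $G_{ik}$ are standard normal vectors, the $\omega_{ik}$ are uniform on $\{1/2,3/2\}$, and all are independent. Let $|\beta_{0j}|\ge\lambda$ for $j\le s_0$ and $\beta_{0j}=0$ for $j>s_0$. Suppose that $\sigma(\cdot)=1$ and that Assumptions \ref{a1} and \ref{a4} hold.

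Then \eqref{clt} holds if and only if \eqref{cond} holds. If $\sqrt n\,b_n\to\infty$, then $\sqrt n(T-2)\to\infty$ in probability, so the size of LCVT tends to one.
\end{thm}

With $\ell=p$, this design shows that the threshold $n^{3/4}/\log\bar p$ in Corollary \ref{c1}(a) is exact. The reason is that shrinkage leaves the term $X_i^T(\beta_0-\beta_\lambda)$ in the residuals, and the test mistakes its kurtosis for heteroskedasticity.

To describe power, put $D_n=\Var(\sigma(X_1)^2)$ and $v=\{E(\sigma(X_1)^2-\sigma_0^2)^4\}^{1/4}$.

\begin{thm}\label{t4}
Suppose that Assumptions \ref{a1}, \ref{a3}, and \ref{a4} hold. Then \eqref{exp} holds with $b_n$ replaced by $s^2\lambda^4+v^2$. Moreover:

(a) If $s\lambda^2=o(n^{-1/4})$, $v=O(n^{-1/4})$, and $\sqrt n\,D_n/\sigma_0^4\to a$, then $\sqrt n(T-2)\xrightarrow{d}N(3a,24)$.

(b) If $v^2=O(D_n)$ and $n^{-1/2}+s^2\lambda^4=o(D_n)$, then the power of LCVT tends to one.
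\end{thm}

The main difficulty in Theorems \ref{t2} and \ref{t4} is to compute the kurtosis of one residual with error $o(n^{-1/2})$, although the Lasso is not smooth and its active set is random. We show that the active set lies in a set determined by the covariates of the other observations. On that set, adding an observation is equivalent to shifting the other errors. A Gaussian change of measure removes the shift and expresses the moments of the residual through a smooth function of three linear forms.

The remaining tools adapt known ideas. These are comparison with a noiseless Lasso \citep{v2018}, leaving out an observation or a predictor \citep{e2018}, variance bounds from algorithmic stability \citep{bbjm2020}, and Lindeberg replacement \citep{c2006}.

\section{Conclusion}
The sparsity that LCVT needs is governed by the dependence among the covariates. It needs none for Gaussian covariates, and none for weakly dependent sub-Gaussian covariates with a bounded signal. Over all well-conditioned sub-Gaussian designs, the exact threshold at the usual tuning is $n^{3/4}/\log\bar p$. Our non-Gaussian results require a deterministic tuning parameter with a large constant, and we do not know whether they extend to cross-validation.

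\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) Under $H_0$, the rows of $(X,Y)$ are i.i.d.\ centered normal vectors. Hence $(OX,OY)$ has the law of $(X,Y)$ for every orthogonal $n\times n$ matrix $O$. This transformation preserves the Gram matrix, and therefore $\lambda$ and $\hat\beta$. It maps $\hat\epsilon$ to $O\hat\epsilon$.

If $\hat\epsilon=0$, the optimality conditions force $\hat\beta=0$ and so $Y=0$, which has probability zero. Thus $\hat\epsilon/\|\hat\epsilon\|$ is uniform on the sphere, as is $\xi/\|\xi\|$, and $T$ has the law of $T_0$. The delta method gives $T_0-2=n^{-1}\sum_iH(\xi_i)+o_p(n^{-1/2})$, and $H(\xi_1)$ has mean $0$ and variance $24$.

(b) Condition on the folds $I_1,\ldots,I_K$, of sizes $n_k$. Put
\[
\pi_k=\frac{n\|\hat\epsilon_{I_k}\|^2}{n_k\|\hat\epsilon\|^2},\qquad
q_k=\frac{n_k\sum_{i\in I_k}\hat\epsilon_i^4}{\|\hat\epsilon_{I_k}\|^4},\qquad
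t_n^2=\frac{K\log(2KL)}n .
\]
For each fixed candidate, part (a) and chi-square tail bounds give $P(|\pi_k-1|>t)\le4e^{-cnt^2/K}$ for $0<t\le1$ and an absolute $c>0$. A union bound over folds and candidates gives $\max_k|\pi_k-1|=O_p(t_n)$ at the selected candidate.

Separate rotations within the folds preserve the selected $\lambda$. The vectors $\hat\epsilon_{I_k}/\|\hat\epsilon_{I_k}\|$ are therefore independent and uniform on their spheres. The moments of the uniform law give
\[
Eq_k=\frac{3n_k}{n_k+2},\qquad \Var(q_k)=\frac{24n_k^2(n_k-1)}{(n_k+2)^2(n_k+4)(n_k+6)},
\]
so $E|q_k-3|=O(\sqrt{K/n})$. Since $T+1=\sum_k(n_k/n)\pi_k^2q_k$ and $\sum_k(n_k/n)\pi_k=1$,
\[
T+1-\sum_k\frac{n_k}nq_k=3\sum_k\frac{n_k}n(\pi_k-1)^2+\sum_k\frac{n_k}n(\pi_k^2-1)(q_k-3)=O_p(t_n^2).
\]
This is $o_p(n^{-1/2})$. The same calculation applies to $T_0$, with the same joint law of the $q_k$. Hence $T$ and $T_0$ have the same limit.
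\end{proof}

\subsection*{Conventions for the remaining proofs}
From now on, Assumptions \ref{a1}, \ref{a3}, and \ref{a4} hold and $n$ is large. Positive constants $c$ and $C$ depend only on $C_0$, and not on $A$. We enlarge $A$ finitely many times. An event is \emph{overwhelming} if its complement has probability $O(n^{-100})$.

We prove Theorems \ref{t2} and \ref{t4} together. Put $\rho=\lambda\sqrt s$ and $\eta=(\log n)^{-1/2}$. For Theorem \ref{t2}, where $v=0$, put $\mu=\lambda\sqrt{\min(s,\ell)}$. For Theorem \ref{t4}, put $\mu=\rho$. Let $B=\rho^2\mu^2+v^2$. In both cases,
\begin{equation}
\mu\le\rho\le C,\qquad v\rho^2\le B\le C,\qquad 1/n\le\eta^2\lambda^2,\qquad s/n\le\eta^2\rho^2\le C\eta^2 . \label{scales}
\end{equation}
Let $\Pi_k$ be the coordinate projection onto $J_k$. By duality, $\|(\Gamma^T)^{-1}u\|_1\le\sqrt\ell\|u\|$ whenever $u=\Pi_ku$. Averaging over random sign vectors $y$ in the definition of $\ell$ gives $|J_k|\le C_0^2\ell$.

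We use Hoeffding's and Bernstein's inequalities and net arguments \citep{ve2018}, and the Gaussian concentration and Poincar\'e inequalities \citep{blm2013}. We also use two published facts.

\smallskip\noindent
(F1) \citep[supplementary Lemmas 12 and 15]{lw2012}. Under Assumption \ref{a3}, if $\log\bar p\le cn$, then with probability at least $1-2e^{-cn}$, for all $u\in\mathbb R^p$,
\[
\big|\|Xu\|^2/n-u^T\Sigma u\big|\le\|u\|^2/(2C_0^2)+C(\log\bar p/n)\|u\|_1^2 .
\]

\noindent
(F2) \citep[Section 3]{tt2012}. For any fixed $X$, the Lasso residual is the projection of $Y$ onto $\{u:\|X^Tu\|_\infty\le n\lambda\}$. In particular, the residual and the fitted vector are monotone $1$-Lipschitz maps of $Y$. For almost every $Y$, the Jacobian of the fitted vector is the orthogonal projection onto the span of the columns $j$ with $|(X^T\hat\epsilon)_j|=n\lambda$.
\smallskip

Let $\delta_*=\beta_\lambda-\beta_0$ and $z=-\Sigma\delta_*/\lambda$. Then $z$ is a subgradient of $\|\cdot\|_1$ at $\beta_\lambda$, and $EX_1e_1=\lambda z$. Put $S_*=\{j:|z_j|>1/8\}$.

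Let $I$ range over $[n]=\{1,\ldots,n\}$ and the sets $[n]\setminus\{i\}$, and let $X_I$ consist of the rows in $I$. Let $\hat\beta^I$ be the least-norm minimizer of
\[
\cL_I(\beta)=\|Y_I-X_I\beta\|^2/(2n)+\lambda\|\beta\|_1 .
\]
Its residual is $r^I=Y_I-X_I\hat\beta^I$, and its subgradient is $z^I=X_I^Tr^I/(n\lambda)$. Put
\[
\Delta^I=\hat\beta^I-\beta_\lambda,\quad S^I=\{j:|z^I_j|\ge1/4\},\quad W^I=X_I^Te_I/n-\lambda z,\quad w^I=\|W^I_{S_*}\| .
\]
The superscript $(i)$ stands for $I=[n]\setminus\{i\}$. We write $r=\hat\epsilon$ and $U_i=Y_i-X_i^T\hat\beta^{(i)}$.

Monotonicity of subgradients gives $(z^{[n]}-z^{(i)})^T(\hat\beta-\hat\beta^{(i)})\ge0$. Written in terms of residuals, this is the first inequality in
\begin{equation}
\sum_{j\ne i}(r_j-r_j^{(i)})^2\le r_i(U_i-r_i),\qquad r_i^2+\sum_{j\ne i}(r_j-r_j^{(i)})^2\le U_i^2 . \label{loo}
\end{equation}
The second follows because the first implies $|r_i|\le|U_i|$.

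\subsection*{Comparison with the population Lasso}
\begin{lem}\label{l1}
We have $\|\delta_*\|\le C\rho$, $|S_*|\le Cs$, $\max_k\|\Pi_k\Gamma^T\delta_*\|\le C\mu$, and $E(w^I)^2\le Cs/n$. There are a constant $c_1>0$ and an overwhelming event $\cE$, invariant under permutations of the observations, on which the following hold for all $I$ and $i$.

(a) $c\|u\|^2\le\|X_Iu\|^2/n\le C\|u\|^2$ whenever $\lambda\|u\|_1\le c_1A\|u\|$.

(b) $\|\Delta^I\|+\|X_I\Delta^I\|/\sqrt n\le Cw^I$ and $w^I\le C\min(\rho,\eta)$.

(c) $|S^I\setminus S_*|\le C(w^I/\lambda)^2$, and hence $|S^I|\le Cs$.

(d) $|U_i-e_i|\le C$ and $|e_i|\le C/\eta$.

(e) $\max_k\|\Pi_k\Gamma^T(\hat\beta^I-\beta_0)\|\le C\mu$.
\end{lem}

For large $A$, part (a) applies to every $u$ with $\lambda\|u\|_1\le C\|u\|$. This includes every $u$ with at most $Cs$ nonzero entries.

\begin{proof}
Let $Q=\{j:|\beta_{0j}|>\lambda\}$, so that $|Q|\le s$ and $\|(\beta_0)_{Q^c}\|\le\rho$. Use $-z_j\delta_{*j}\le|\delta_{*j}|$ on $Q$ and $-z_j\delta_{*j}\le z_j\beta_{0j}$ off $Q$. This gives
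\[
\delta_*^T\Sigma\delta_*=-\lambda z^T\delta_*\le\rho\|\delta_*\|+\rho\|\Sigma\delta_*\| .
\]
Hence $\|\delta_*\|\le C\rho$, $\|z\|^2\le Cs$, and $|S_*|\le Cs$. The block bound follows from $\|\delta_*\|\le C\rho$ and $\Gamma^T\delta_*=-\lambda\Gamma^{-1}z$.

The $e_i$ are now sub-Gaussian with parameter $C$. Each coordinate of $W^I$ thus has second moment at most $C/n$, so $E(w^I)^2\le Cs/n$. Apply Bernstein's inequality to the coordinates of $W^I$, to a net of the unit sphere of $\mathbb R^{S_*}$, and to $\|e\|^2$. On an overwhelming event,
\[
\|W^I\|_\infty\le\lambda/16,\qquad w^I\le C\sqrt{(s+\log n)/n},\qquad\|e\|\le C\sqrt n .
\]
These bounds give $w^I\le C\min(\rho,\eta)$. Part (a) follows from (F1), applied to each $I$, because $\log\bar p/n\le\lambda^2/A^2\le C_0/A^2$. In the rest of the proof, we drop $I$ from $X_I$, $\hat\beta^I$, $\Delta^I$, $W^I$, and $w^I$.

(b) By definition,
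\begin{equation}
X^TX\Delta/n+\lambda(z^I-z)=W. \label{kkt}
\end{equation}
Every product $(z^I_j-z_j)\Delta_j$ is nonnegative. For $j\notin S_*$, it is at least $7|\Delta_j|/8$, because $\beta_{\lambda j}=0$. Therefore
\[
\|X\Delta\|^2/n+\tfrac34\lambda\|\Delta_{S_*^c}\|_1\le w\|\Delta\| .
\]
Since $w\le C$ and $\lambda|S_*|^{1/2}\le C$, we get $\lambda\|\Delta\|_1\le C\|\Delta\|$. Part (a) now gives (b).

(c) For $j\in S^I\setminus S_*$, \eqref{kkt} gives $|(X^TX\Delta/n)_j|\ge\lambda/16$. Take any $Q\subset S^I\setminus S_*$ with $|Q|\le(c_1A/\lambda)^2$. Part (a) applies to all vectors supported on $Q$, so
\[
|Q|\lambda^2\le C\|X\Delta\|^2/n\le Cw^2 .
\]
For large $A$, this excludes $|Q|=\lfloor(c_1A/\lambda)^2\rfloor$. The bound therefore applies to the whole of $S^I\setminus S_*$.

(d) We have $U_i-e_i=-X_i^T\Delta^{(i)}$, and $\Delta^{(i)}$ is independent of $X_i$. Sub-Gaussian tail bounds give $|U_i-e_i|\le C\|\Delta^{(i)}\|/\eta$ and $|e_i|\le C/\eta$ for all $i$ on an overwhelming event. Now use (b).

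(e) If $\mu=\rho$, this follows from (b). We may thus assume $H_0$ and $\mu=\lambda\sqrt\ell\le\rho$. Fix $k$. Let $\tilde\beta$ minimize $\cL_I$ subject to $\Pi_k\Gamma^T(\beta-\beta_0)=0$, and let $\tilde r$ be its residual.

The constrained problem involves only $\epsilon$ and the other blocks of the $Z_i$. Hence $\tilde r$ is independent of $(\Pi_kZ_i)_{i\in I}$. On an overwhelming event, for all $k$ and $I$,
\begin{equation}
\Big\|\sum_{i\in I}\tilde r_i\Gamma\Pi_kZ_i\Big\|_\infty\le C\sqrt{\log\bar p}\,\|\tilde r\|\le C\sqrt n\,\lambda\|\tilde r\| . \label{block}
\end{equation}
Put $\theta=\Pi_k\Gamma^T(\hat\beta-\beta_0)$, $h=(\Gamma^T)^{-1}\theta$, and $u=\tilde\beta-\hat\beta$. The vector $\hat\beta-h$ is feasible, so optimality of $\tilde\beta$ gives
\[
\lambda\|\tilde\beta\|_1\le\lambda\|\hat\beta-h\|_1+\tilde r^TX(u+h)/n .
\]
Convexity gives $(\|\tilde r\|^2-\|r^I\|^2)/(2n)\le-\tilde r^TXu/n$. Adding the two inequalities,
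\[
\cL_I(\tilde\beta)-\cL_I(\hat\beta)\le\tilde r^TXh/n+\lambda\|h\|_1 .
\]
The left side equals $\|Xu\|^2/(2n)+\lambda(\|\tilde\beta\|_1-\tilde\beta^Tz^I)$. On the right side, we have $X_i^Th=(\Gamma\Pi_kZ_i)^Th$, $\|h\|_1\le\sqrt\ell\|\theta\|$, and $\|\tilde r\|\le C\sqrt n+\|Xu\|$. By \eqref{block},
\[
\frac{\|Xu\|^2}{2n}+\frac34\lambda\|u_{(S^I)^c}\|_1\le C\mu\|\theta\|\Big(1+\frac{\|Xu\|}{\sqrt n}\Big).
\]
Because $\mu\|\theta\|\le C$, this first gives $\|Xu\|\le C\sqrt n$. Because $\theta=-\Pi_k\Gamma^Tu$, the right side is then at most $C\mu\|u\|$. With (c), we obtain $\lambda\|u\|_1\le C\|u\|$. Part (a) yields $\|u\|\le C\mu$, so $\|\theta\|\le C\mu$.

Finally, let $\cE$ be the intersection of all the events used above.
\end{proof}

\subsection*{Fluctuations of residual moments}
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a polynomial $g$, put
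\[
\bar g(t)=g(t)\chi(t/n),\qquad m(g)=E[\bar g(r_1)\mid X_{-1}],
\]
where $X_{-i}$ is $X$ without row $i$.

\begin{lem}\label{l2}
Let $g$ be a nonrandom polynomial of degree at most four with bounded coefficients. Then $m(g)=Eg(e_1)+o_p(1)$, and
\[
\frac1n\sum_ig(r_i)=m(g)+\frac1n\sum_i\{g(e_i)-Eg(e_1)\}+\frac{o_p(1)+O_p(\|E[g'(e_1)X_1]\|)}{\sqrt n}.
\]
\end{lem}

\begin{proof}
On $\cE$, \eqref{loo} and Lemma \ref{l1}(d) give $|r_i|\le|U_i|\le|e_i|+C\le n$. Also, $E\bar g(e_1)-Eg(e_1)=o(1/n)$. We may therefore replace $g$ by $\bar g$. For $j\le2$, $|\bar g^{(j)}(t)|\le C\min\{(1+|t|)^{4-j},n^4\}$, so $\cE^c$ contributes negligibly to all expectations below.

By exchangeability and Lemma \ref{l1}(b), $E[(r_1-e_1)^21_\cE]\le Cs/n$. By independence of $X_1$ and $\Delta^{(1)}$, $E[(U_1-e_1)^21_\cE]\le C\eta^2$. Hence
\begin{equation}
E\big[|Q|(|r_1-e_1|+|U_1-e_1|)1_\cE\big]\to0\qquad\text{whenever }EQ^2=O(1). \label{small}
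\end{equation}
Taking $Q$ to be a power of $1+|e_1|$ gives
\begin{equation}
E\{\bar g(r_1)-\bar g(e_1)\}^2+E\{\bar g'(r_1)-\bar g'(e_1)\}^2\to0 . \label{l2conv}
\end{equation}
This proves the first claim. For the second, put
\[
\Phi=\sum_i\{\bar g(r_i)-\bar g(e_i)\},\qquad \phi_i=E[\bar g(r_i)-\bar g(e_i)\mid X].
\]

\emph{Step 1: averaging over the errors.} Let $P_Y$ be the projection in (F2), and let $\bar g'$ act on vectors coordinatewise. The Gaussian Poincar\'e inequality, given $X$, and \eqref{l2conv} yield
\[
E\Big(\Phi-\sum_i\phi_i\Big)^2\le CE\|(I_n-P_Y)\bar g'(r)-\bar g'(e)\|^2\le o(n)+CE\|P_Y\bar g'(e)\|^2 .
\]
Let $M=(n/s)^{1/4}$, which tends to infinity. Put $a_i=\bar g'(e_i)1\{|\bar g'(e_i)|\le M\}$ and $\gamma=X^Ta/n$. Then $E\|\bar g'(e)-a\|^2=o(n)$ and $\|E\gamma-E[g'(e_1)X_1]\|\to0$.

Hoeffding's inequality gives $\|\gamma-E\gamma\|_\infty\le CM\lambda$ on an overwhelming event. On its intersection with $\cE$, Lemma \ref{l1}(a) and (c) give
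\[
\|P_Ya\|^2/n\le C\|\gamma_{S^{[n]}}\|^2\le C\|E\gamma\|^2+C\|(\gamma-E\gamma)_{S_*}\|^2+CM^2(w^{[n]})^2 .
\]
The last two terms have expectation at most $CM^2s/n\to0$. Off this event, $\|P_Ya\|^2/n\le M^2$. Therefore
\begin{equation}
E\Big(\Phi-\sum_i\phi_i\Big)^2\le o(n)+Cn\|E[g'(e_1)X_1]\|^2 . \label{s1}
\end{equation}

\emph{Step 2: averaging over one row.} Let $E_i$ integrate out $X_i$, and put $\Psi_i=\phi_i-E_i\phi_i$. By \eqref{l2conv}, $E\Psi_1^2\to0$. We show that $E\Psi_1\Psi_2=o(1/n)$.

Define $\phi_i^{(j)}$ like $\phi_i$, with $r_i^{(j)}$ in place of $r_i$, and put $D_{ij}=\phi_i-\phi_i^{(j)}$. Since $\phi_i^{(j)}$ does not depend on $X_j$, it is orthogonal to the range of $1-E_j$, and so is $(1-E_i)\phi_i^{(j)}$. Thus
\[
E\Psi_1\Psi_2=E[(D_{12}-E_1D_{12})(D_{21}-E_2D_{21})].
\]
Let $h_i=E[(1+|e_i|)^6\mid X_i]^{1/2}\ge1$ and $d_{ij}=|D_{ij}|/h_i$. Then
\[
|D_{ij}-E_iD_{ij}|\le Ch_i\{d_{ij}+(E_id_{ij}^2)^{1/2}\}.
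\]
In the product, group $h_2$ with the terms in $d_{12}$, and $h_1$ with those in $d_{21}$. Since $h_2$ does not depend on $X_1$, Cauchy--Schwarz and exchangeability give $|E\Psi_1\Psi_2|\le CE[h_2^2d_{12}^2]$.

On $\cE$, \eqref{loo} gives $|r_1-r_1^{(2)}|\le|e_2|+C$. Consequently,
\[
|\bar g(r_1)-\bar g(r_1^{(2)})|\le C(1+|e_1|)^3(1+|e_2|)^3|r_1-r_1^{(2)}| .
\]
Apply Cauchy--Schwarz given $X$. Then average over the indices other than $2$, and use \eqref{loo} and \eqref{small}:
\begin{align}
E[h_2^2d_{12}^2]&\le CE\big[h_2^2(1+|e_2|)^6(r_1-r_1^{(2)})^21_\cE\big]+o(1/n)\notag\\
&\le\frac C{n-1}E\big[h_2^2(1+|e_2|)^7|U_2-r_2|1_\cE\big]+o(1/n)=o(1/n). \label{s2}
\end{align}
It follows that $\sum_i\Psi_i=o_p(\sqrt n)$.

\emph{Step 3: a common centering.} The variables $E_1\phi_1^{(2)}$ and $E_2\phi_2^{(1)}$ are the same function of $X_3,\ldots,X_n$. By \eqref{s2},
\[
E|E_1\phi_1-E_2\phi_2|\le2E[h_1d_{12}]=o(n^{-1/2}).
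\]
Hence $\sum_iE_i\phi_i=nE_1\phi_1+o_p(\sqrt n)$, where $E_1\phi_1=m(g)-E\bar g(e_1)$. Combining this with \eqref{s1} and Step 2 proves the lemma.
\end{proof}

\subsection*{The kurtosis of one residual}
We need a form of Lindeberg's argument in which evenness cancels the first-order effect of skewness.

\begin{lem}\label{l3}
Let $V_1,\ldots,V_m$ be independent centered vectors in $\mathbb R^3$ with $E\exp(u^TV_k)\le\exp(d_k^2\|u\|^2/2)$ and $\sum_kd_k^2\le C_*$. Let $G$ be centered normal with the covariance of $V=\sum_kV_k$. There are $c_*,C_*'>0$, depending only on $C_*$, with the following property. If $f:\mathbb R^3\to\mathbb C$ is smooth and even, and its derivatives of order at most six are bounded by $\exp(c_*\|u\|^2)$, then
\[
|Ef(V)-Ef(G)|\le C_*'\sum_kd_k^4 .
\]
\end{lem}

\begin{proof}
In this proof, constants depend on $C_*$. Take independent centered normal vectors $G_k$ with the covariances of the $V_k$. They satisfy the same exponential moment bounds. For small $c_*$, we then have $E\exp(2c_*\|Q\|^2)\le C$ for every $Q=\sum_kt_kV_k'$ with $t_k\in[0,1]$ and $V_k'\in\{V_k,G_k\}$.

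Put $Q_k=\sum_{j<k}G_j+\sum_{j>k}V_j$. Taylor's formula with integral remainder gives
\[
|Ef(Q_k+V_k)-Ef(Q_k+G_k)|\le Cd_k^3\|E\nabla^3f(Q_k)\|+Cd_k^4 .
\]
The same replacement applied to $\nabla^3f$, expanded only to second order, gives
\[
\Big\|E\nabla^3f(Q_k)-E\nabla^3f\Big(\sum_{j\ne k}G_j\Big)\Big\|\le C\sum_jd_j^3 .
\]
The second expectation vanishes because $\nabla^3f$ is odd. Sum over $k$ and use $(\sum_kd_k^3)^2\le C_*\sum_kd_k^4$.
\end{proof}

For nonrandom $\delta$, let $\cK(\delta)$ be the fourth cumulant of $\epsilon_1-X_1^T\delta$. Integrating out $\xi_1$ and using independence of the blocks,
\begin{equation}
\cK(\delta)=3D_n+6\Cov\big(\sigma(X_1)^2,(X_1^T\delta)^2\big)+\sum_k\cum_4(Z_1^T\Pi_k\Gamma^T\delta). \label{K}
\end{equation}
The joint cumulant of $u_1^TZ_1,\ldots,u_4^TZ_1$ is multilinear and bounded by $C\prod_j\|u_j\|$. Lemma \ref{l1} therefore gives
\begin{equation}
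\tau^4\kappa_n=\cK(\delta_*)=3D_n+O(v\rho^2+\rho^2\mu^2)=O(B). \label{kappa}
\end{equation}

\begin{lem}\label{l4}
Write $m_q=m(t^q)$ for $q=2,4$, and put $\varepsilon_n=\eta(B+n^{-1/2})$. Then
\[
m_4-3m_2^2=\tau^4\kappa_n+O_p(\varepsilon_n).
\]
\end{lem}

\begin{proof}
Write $x=X_1$ and $\xi_-=(\xi_2,\ldots,\xi_n)^T$.

\emph{Step 1: a support determined by $X_{-1}$.} Put $\bar z=E[z^{(1)}\mid X_{-1}]$ and $S=\{j:|\bar z_j|\ge1/2\}$. On $\cE$, every column of $X$ has norm at most $C\sqrt n$. Whenever the columns of $X_{-1}$ satisfy this bound, (F2) shows that $z_j^{(1)}$ is a $C/(\sqrt n\lambda)$-Lipschitz function of $\xi_-$. By Gaussian concentration, the event
\[
\cE'=\cE\cap\{\|z^{(1)}-\bar z\|_\infty\le1/8\}
\]
is overwhelming for large $A$. On $\cE'$, we have $S\subset S^{(1)}$, and $|z_j^{(1)}|\le5/8$ for $j\notin S$. By \eqref{loo} and Lemma \ref{l1}(d),
\[
\|z^{[n]}-z^{(1)}\|_\infty\le\frac{C|U_1|}{\sqrt n\lambda}\le\frac CA\le\frac18 .
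\]
Thus both $\hat\beta$ and $\hat\beta^{(1)}$ are supported on $S$ when $\cE'$ occurs.

By Markov's inequality, $P(\cE'^c\mid X_{-1})\le n^{-50}$ with probability tending to one. Fix such an $X_{-1}$. All probabilities and expectations below are conditional on it. Let $\mathbf X$ consist of the columns of $X_{-1}$ in $S$. Since $\cE'$ has positive conditional probability, $|S|\le Cs$ and the eigenvalues of $\mathbf X^T\mathbf X$ are at least $cn$.

Let $b(y)$ minimize $\|y-X_{-1}\beta\|^2/(2n)+\lambda\|\beta\|_1$ over vectors supported on $S$. Put
\[
\delta=\delta(\xi_-)=b(Y_{-1})-\beta_0,\qquad U=U(\xi_-)=\sigma(x)\xi_1-x^T\delta(\xi_-).
\]
By (F2), $\delta$ is $C/\sqrt n$-Lipschitz. It is bounded on $\cE'$, so $\|\delta\|$ and $U$ have bounded moments of every fixed order.

Let $\check\beta$ be the full-sample Lasso restricted to $S$, and put $\check r=Y_1-x^T\check\beta$. The argument for \eqref{loo} gives $|\check r|\le|U|$. On $\cE'$, we have $\check r=r_1$ and $\delta=\hat\beta^{(1)}-\beta_0$. Hence $m_q=E\check r^q+O(1/n)$.

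\emph{Step 2: a change of measure.} Put $a=\mathbf X(\mathbf X^T\mathbf X)^{-1}x_S$, with $a=0$ if $S$ is empty. Then $\mathbf X^Ta=x_S$, so the optimality conditions for $\check\beta$ say that $\check\beta=b(Y_{-1}+\check ra)$. By (F2), the function
\[
t\mapsto t+x^Tb(Y_{-1}+ta)=t+a^TX_{-1}b(Y_{-1}+ta)
\]
is strictly increasing. It equals $Y_1$ at $t=\check r$.

Shifting $Y_{-1}$ by $ta$ amounts to shifting $\xi_-$ by $t\alpha$, where $\alpha_i=a_i/\sigma(X_i)$. We can write $\alpha=\Lambda x$, where the matrix $\Lambda$ depends only on $X_{-1}$, has rank at most $Cs$, and has operator norm at most $C/\sqrt n$. Monotonicity gives, for every $t$,
\begin{equation}
\operatorname{sign}(\check r-t)=\operatorname{sign}\{U(\xi_-+t\alpha)-t\}. \label{sign}
\end{equation}

Let $\cB$ be the set of values of $\xi_-$ for which
\[
\|\delta\|\le C\rho,\qquad\max_k\|\Pi_k\Gamma^T\delta\|\le C\mu,\qquad\|\Lambda^T\xi_-\|\le C\eta .
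\]
Lemma \ref{l1}, \eqref{scales}, and Gaussian concentration give $P(\xi_-\notin\cB)\le2n^{-50}$.

In the identity $\check r^q=\int_0^{\check r}qt^{q-1}dt$, insert the factor $1\{\xi_-+t\alpha\in\cB\}$. We claim that this changes the expectation by $O(1/n)$. Outside an event of probability $O(n^{-50})$, we have $|\check r|\le C/\eta$ and, by a net argument,
\[
\|\alpha\|\le C\|x_S\|/\sqrt n\le C\sqrt{(s+\log n)/n}\le C\eta .
\]
The exceptional event is negligible because $\check r$ has bounded moments. When $|t|\|\alpha\|\le C$, Cauchy--Schwarz gives
\[
P(\xi_-+t\alpha\notin\cB\mid x)\le e^{t^2\|\alpha\|^2/2}P(\xi_-\notin\cB)^{1/2}\le Cn^{-25}.
\]
This proves the claim.

For fixed $(t,x,\xi_1)$, use \eqref{sign} and then change variables from $\xi_-+t\alpha$ to $\xi_-$. Since $q$ is even, Tonelli's theorem applies, and
\[
m_q=E\Big[1\{\xi_-\in\cB\}\int_0^Uqt^{q-1}\exp\big(t\alpha^T\xi_--t^2\|\alpha\|^2/2\big)dt\Big]+O(1/n).
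\]
Let $\xi'$ be an independent copy of $\xi_-$. Averaging $\exp(\mathrm it\alpha^T\xi')$ over $\xi'$ gives $\exp(-t^2\|\alpha\|^2/2)$. Define
\[
\zeta=\Lambda^T(\xi_-+\mathrm i\xi'),\qquad F_q(u,w)=\int_0^uqt^{q-1}e^{tw}dt,
\]
and $\cB'=\{\xi_-\in\cB,\ \|\Lambda^T\xi'\|\le C\eta\}$. Then $P(\cB'^c)=O(n^{-50})$.

We have $|F_q(U,x^T\zeta)|\le|U|^q\exp(|U|\,|x^T\Lambda^T\xi_-|)$. Because $\eta\to0$, the expectation of this bound over $(x,\xi_1)$ is at most $C$ for every $\xi_-\in\cB$. Fubini's theorem now gives
\begin{equation}
m_q=E[1_{\cB'}F_q(U,x^T\zeta)]+O(1/n). \label{rep}
\end{equation}
In this formula, $\delta$, $\zeta$, and $\cB'$ are independent of $(x,\xi_1)$.

\emph{Step 3: replacing $x$ by a normal vector.} Fix $(\xi_-,\xi')$ in $\cB'$, and let $E'$ integrate over the remaining variables. Write $F_q(u,w)=u^q+R_q(u,w)$, where
\[
R_q(u,w)=wu^{q+1}\int_0^1\!\!\int_0^1qt^qe^{tt'uw}dt'\,dt .
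\]
For $y\in[C_0^{-2},C_0^2]$ and $u\in\mathbb R^3$, define
\[
f(y;u)=E'R_q\big(\sqrt y\,\xi_1-u_1,\ \eta(u_2+\mathrm iu_3)\big).
\]
Since $R_q(-u,-w)=R_q(u,w)$, the function $f$ is even in $u$. By the integral formula, for any fixed $c_*>0$ and large $n$, its derivatives in $(y,u)$ of order at most six are bounded by a constant times $\eta\exp(c_*\|u\|^2)$.

Put $V=(x^T\delta,\ \operatorname{Re}x^T\zeta/\eta,\ \operatorname{Im}x^T\zeta/\eta)$, so that $E'R_q(U,x^T\zeta)=E'f(\sigma(x)^2;V)$. Splitting $Z_1$ into blocks writes $V$ as in Lemma \ref{l3}, with
\[
d_k=C\big(\|\Pi_k\Gamma^T\delta\|+\|\Pi_k\Gamma^T\zeta\|/\eta\big),\qquad\sum_kd_k^2\le C .
\]
Let $y_0=\sigma_0^2$. Taylor's formula and evenness give
\[
f(y;u)=f(y_0;u)+(y-y_0)\partial_yf(y_0;0)+O\big(\eta e^{c_*\|u\|^2}\{|y-y_0|\|u\|^2+(y-y_0)^2\}\big).
\]
At $y=\sigma(x)^2$, the second term on the right has mean zero. Let $G\sim N(0,\Sigma)$ be independent of everything else, and put $U_G=\sigma_0\xi_1-G^T\delta$. Cauchy--Schwarz and Lemma \ref{l3} yield
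\begin{equation}
|E'R_q(U,x^T\zeta)-E'R_q(U_G,G^T\zeta)|\le C\eta\Big(\sum_kd_k^4+v\sum_kd_k^2+v^2\Big). \label{swap}
\end{equation}

We now average this bound over $\cB'$. The rank and norm bounds on $\Lambda$, together with \eqref{scales} and $|J_k|\le C\ell$, give
\[
E\|\zeta\|^2\le Cs/n\le C\eta^2\rho^2,\qquad E\|\Pi_k\Gamma^T\zeta\|^2\le C\min(s,|J_k|)/n\le C\eta^2\mu^2 .
\]
A centered normal vector $Q$ satisfies $E\|Q\|^4\le3(E\|Q\|^2)^2$. Hence $E[1_{\cB'}\sum_kd_k^2]\le C\rho^2$ and $E[1_{\cB'}\sum_kd_k^4]\le C\rho^2\mu^2$. The average of \eqref{swap} is therefore $O(\eta B)$.

\emph{Step 4: the normal calculation.} Without complex conjugation, put
\[
\tau_\delta^2=\sigma_0^2+\delta^T\Sigma\delta,\qquad\gamma=\delta^T\Sigma\zeta,\qquad\omega=\zeta^T\Sigma\zeta .
\]
Let $W=G^T\zeta+\sqrt{-\omega}\,G_0$, where $G_0$ is a further independent standard normal variable and either square root is taken. Then $E'W^2=0$ and $E'U_GW=-\gamma$. On $\cB'$, we also have $E'|W|^2\le C\eta^2$ and $|\gamma|\le C\eta$.

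Since $|\partial_w^2F_q(u,w)|\le|u|^{q+2}e^{|uw|}$, a second-order expansion in $G_0$ gives
\[
|E'F_q(U_G,W)-E'F_q(U_G,G^T\zeta)|\le C|\omega| .
\]
In Wick's formula, each factor $W$ must be paired with a factor $U_G$. Thus
\[
E'[U_G^{q+j}W^j]=\frac{(q+j)!}{q!}(-\gamma)^jE'U_G^q .
\]
The series $F_q(u,w)=\sum_{j\ge0}qu^{q+j}w^j/\{(q+j)j!\}$ is dominated by $|u|^qe^{|uw|}$, so
\[
E'F_q(U_G,W)=E'U_G^q\sum_{j\ge0}\binom{q+j-1}j(-\gamma)^j=\frac{E'U_G^q}{(1+\gamma)^q}.
\]
The variable $\omega$ is a centered quadratic form in $(\xi_-,\xi')$. In terms of the Frobenius norm, $E|\omega|^2=8\|\Lambda\Sigma\Lambda^T\|_F^2\le Cs/n^2$. Hence $E|\omega|\le C\eta/\sqrt n$.

We have $E'U^2=E'U_G^2=\tau_\delta^2$ and $E'U^4-E'U_G^4=\cK(\delta)$. With $h=\tau_\delta^2/(1+\gamma)^2$, \eqref{rep} and \eqref{swap} now give
\begin{equation}
m_2=E[1_{\cB'}h]+O(\varepsilon_n),\qquad m_4=E[1_{\cB'}\{3h^2+\cK(\delta)\}]+O(\varepsilon_n). \label{mom}
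\end{equation}

\emph{Step 5: concentration.} Both $\delta$ and $\zeta$ are $C/\sqrt n$-Lipschitz in $(\xi_-,\xi')$ and have bounded second moments. The Poincar\'e inequality gives $\Var(\tau_\delta^2)+E|\gamma-E\gamma|^2\le C/n$. Also, $|E\gamma|\le C\eta$.

With $h_0=E\tau_\delta^2/(1+E\gamma)^2$, it follows that $E[1_{\cB'}|h-h_0|^2]\le C/n$. Since $h$ is bounded on $\cB'$ and $P(\cB'^c)=O(n^{-50})$,
\[
E[1_{\cB'}h^2]-(E[1_{\cB'}h])^2=O(1/n).
\]
By \eqref{mom}, $m_4-3m_2^2=E[1_{\cB'}\cK(\delta)]+O(\varepsilon_n)$.

On $\cB'$, \eqref{K}, multilinearity, and Cauchy--Schwarz over the blocks give
\[
|\cK(\delta)-\cK(\delta_*)|\le C(v\rho+\rho\mu^2)\|\delta-\delta_*\| .
\]
By Lemma \ref{l1}(b), $E[1_{\cB'}\|\delta-\delta_*\|]\le CE[w^{(1)}\mid X_{-1}]+Cn^{-50}$. As a function of $X_{-1}$, this is $O_p(\sqrt{s/n})=O_p(\eta\rho)$. Replacing $\cK(\delta)$ by $\cK(\delta_*)=\tau^4\kappa_n$ therefore costs $O_p(\eta B)$, which proves the lemma.
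\end{proof}

\subsection*{Completion of the proofs}
\begin{proof}[Proof of Theorems \ref{t2} and \ref{t4}]
Put $M_q=n^{-1}\sum_ir_i^q$ and $\bar H=n^{-1}\sum_iH(e_i/\tau)$. Note that $c\le\tau\le C$. Lemma \ref{l2} with $g(t)=t^2$ gives
\begin{equation}
M_2=m_2+O_p(n^{-1/2}),\qquad m_2=\tau^2+o_p(1). \label{M2}
\end{equation}
Next, take $g(t)=t^4-6\tau^2t^2$ and write $Q=X_1^T\delta_*$. For a unit vector $u$, integrating out $\xi_1$ gives
\[
\tfrac14E[g'(e_1)u^TX_1]=-3E[(\sigma(X_1)^2-\sigma_0^2)Qu^TX_1]-\cum(Q,Q,Q,u^TX_1).
\]
The cumulant is a sum over blocks, so the right side is $O(v+\rho\mu^2)=O(\sqrt B)$, uniformly in $u$. Since $\sqrt{B/n}\le n^{-1/4}(n^{-1/2}+B)$, Lemma \ref{l2} yields
\[
M_4-6\tau^2M_2=m_4-6\tau^2m_2+\tau^4(\bar H-\kappa_n)+o_p(n^{-1/2}+B).
\]
By \eqref{M2}, $(M_2-m_2)(M_2+m_2-2\tau^2)=o_p(n^{-1/2})$. Using this and then Lemma \ref{l4},
\begin{align*}
M_4-3M_2^2&=m_4-3m_2^2+\tau^4(\bar H-\kappa_n)+o_p(n^{-1/2}+B)\\
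&=\tau^4\bar H+o_p(n^{-1/2}+B).
\end{align*}
Now $T-2=(M_4-3M_2^2)/M_2^2$, and $M_2/\tau^2\to1$ in probability. By \eqref{kappa}, $\kappa_n=O(B)$ and $\bar H=O_p(n^{-1/2}+B)$. This proves \eqref{exp} in both theorems.

Suppose that $B\to0$. Then $\epsilon_1-\sigma_0\xi_1\to0$ in probability, and $\sum_k\|\Pi_k\Gamma^T\delta_*\|^3\le C\rho^2\mu\to0$. Lindeberg replacement of the blocks shows that $e_1/\tau\xrightarrow{d}N(0,1)$. These variables are uniformly sub-Gaussian, so $\Var H(e_1/\tau)\to24$. Lyapunov's theorem gives
\[
\sqrt n(\bar H-\kappa_n)\xrightarrow{d}N(0,24).
\]
This completes the proof of Theorem \ref{t2}.

In Theorem \ref{t4}(a), $B=O(n^{-1/2})$ and $\tau/\sigma_0\to1$, and \eqref{kappa} gives $\sqrt n\kappa_n\to3a$. The stated limit follows. In Theorem \ref{t4}(b), $B=O(D_n)$ and $v\rho^2+\rho^4=o(D_n)$. Hence $T-2=\{3\tau^{-4}+o_p(1)\}D_n$, and $\sqrt n(T-2)\to\infty$ in probability.
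\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
In case (a), $s\lambda^2=o(n^{-1/4})$. Thus Assumption \ref{a4} holds for large $n$, and $b_n\le s^2\lambda^4=o(n^{-1/2})$. In case (b), $\lambda\to0$ because $\ell\ge C_0^{-2}$. Therefore
\[
s\lambda^2\le\lambda^2+\min(s_0\lambda^2,\|\beta_0\|^2)\le C_0
\]
for large $n$, and $b_n\le C_0\ell\lambda^2=o(n^{-1/2})$. Theorem \ref{t2} applies in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Assumption \ref{a3} holds with $\Gamma=I$. The dependence index is $\ell$, and $s=s_0+1$. The population Lasso is soft thresholding, so $|\delta_{*j}|=\lambda1\{j\le s_0\}$.

Let $n_k=|J_k\cap\{1,\ldots,s_0\}|$. Given the $\omega_{1k}$, the variable $e_1$ is centered normal with variance $1+\lambda^2\sum_kn_k\omega_{1k}$. Hence
\[
\kappa_n=\frac{3\lambda^4\sum_kn_k^2}{4(1+s_0\lambda^2)^2}.
\]
Since $\frac12s_0\min(s_0,\ell)\le\sum_kn_k^2\le s_0\min(s_0,\ell)$, we have $\kappa_n\asymp b_n$.

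Theorem \ref{t2} shows that \eqref{cond} is sufficient. If $\sqrt n\,b_n\to\infty$, then \eqref{exp} gives $T-2=\kappa_n\{1+o_p(1)\}$, so $\sqrt n(T-2)\to\infty$ in probability. Finally, if \eqref{cond} fails, then $\sqrt n\kappa_n\to a\in(0,\infty]$ along a subsequence. Along it, $\sqrt n(T-2)$ converges to $N(a,24)$ if $a$ is finite, and diverges otherwise. In either case, \eqref{clt} fails.
\end{proof}

\end{document}
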